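# Variance-Penalized Value Iteration Can Converge to the Worst Policy: Self-Oscillation and a Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance-penalized Markov decision process (MDP) can be treated on two time scales: Q-factors are updated quickly, while an estimate of the mean reward moves slowly toward the mean of the greedy policy. The slow limiting equation is a gradient ascent, which suggests that a local optimum is reached from almost every starting point. This is shown to be false. For an open set of six-state MDPs and an open set of starting points, the iterates converge to a repelling point of the slow equation, although the ratio of the step sizes tends to zero. The greedy policy oscillates forever, and its time average converges to the global *minimizer* of the variance-penalized score. A simulation-based version with polynomial step sizes $\alpha_k$ (fast) and $\beta_k$ (slow) is also analyzed. On the MDP constructed here, it avoids the trap almost surely from every starting point if and only if $\beta_k=O(\alpha_k^{3/2})$.

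**Keywords:** variance-penalized MDPs; two-time-scale algorithms; policy oscillation; relay feedback; avoidance of traps.

## 1. Introduction

A decision-maker who dislikes variability in the rewards of an MDP may maximize the long-run mean reward minus a multiple of the long-run variance (Filar et al., 1989). The variance is measured around a mean that depends on the policy, so dynamic programming does not apply directly. Once that mean is replaced by a fixed number $\rho$, however, an ordinary average-reward problem remains. Gosavi (2014) built an algorithm on this fact. It performs relative value iteration on a fast time scale and moves $\rho$ toward the mean reward of the greedy policy on a slow one.

That work asserts convergence to an optimal policy. It has since become clear that the underlying fixed-point equation characterizes only local optima. Schemes that re-optimize the policy between changes of $\rho$ improve monotonically (Xia, 2016, 2020; Zhang et al., 2021), and a global optimum can be found by a search over $\rho$ (Xia and Ma, 2023).

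This leaves a question about the two-time-scale algorithm itself: does it at least find a local optimum, apart from exceptional starting points? Its slow ordinary differential equation (ODE) is a gradient ascent, and smooth stochastic approximations with enough noise avoid unstable equilibria (Pemantle, 1990; Brandière and Duflo, 1996; Raimond and Tarrès, 2023). But the greedy policy is discontinuous in the Q-factors, so these theorems do not apply. Set-valued two-time-scale theory (Ramaswamy and Bhatnagar, 2016; Yaji and Bhatnagar, 2020) accommodates discontinuities, but does not decide whether a repelling point can capture the iterates.

Policy oscillation is known in other settings. With function approximation, Q-learning can chatter or select the worst policy (Gopalan and Thoppe, 2022). In the closest tabular result, Chen (2026) shows that nonuniform sampling can trap optimistic policy iteration near a periodic orbit. In those examples the trap is an attractor of the usual limiting dynamics. Here the representation is exact, the updates are synchronous, and the limit point is a repeller of the slow ODE.

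The main contribution of this paper is a negative answer to the question above. The lag of the Q-factors behind $\rho$ can sustain an oscillation of amplitude $\beta_k/\alpha_k$ that holds the iterates at the repeller. Greater separation of the time scales shrinks this oscillation without weakening its stability. The second contribution is the exact range of polynomial step sizes for which simulation noise destroys the trap.

Section 2 gives the background. Sections 3 and 4 state the results for dynamic programming and reinforcement learning. Section 5 constructs the MDP, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Variance-Penalized MDPs

### 2.1 Notation and Background

Fix a penalty factor $\theta>0$. All MDPs considered have states $0,1,\dots,5$, with two actions, $+$ and $-$, in state $0$ and one action elsewhere. The two deterministic policies are also denoted by $+$ and $-$. The transition probabilities $p(i,a,j)$ are strictly positive. The rewards are $r(i,a,j)$, with means $\bar r(i,a)=\sum_jp(i,a,j)r(i,a,j)$. Open sets of MDPs refer to the Euclidean topology on the data $(p,r)$.

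Let $\pi_\mu$ be the vector of stationary state-action frequencies of a policy $\mu$. The frequency vectors of randomized policies fill the segment $[\pi_-,\pi_+]$. For $\pi$ in this segment, the mean reward and the variance-penalized score are
$$\rho(\pi)=\sum_{i,a}\pi(i,a)\bar r(i,a),\qquad \phi(\pi)=\rho(\pi)-\theta\sum_{i,a,j}\pi(i,a)p(i,a,j)[r(i,a,j)-\rho(\pi)]^2 .$$
Write $\rho_\mu=\rho(\pi_\mu)$. The objective is to maximize $\phi$.

### 2.2 Bellman Equations

Fix a distinguished pair $(i^*,a^*)$ and define
$$F(Q,\rho)(i,a)=\sum_jp(i,a,j)\Big[r(i,a,j)-\theta(r(i,a,j)-\rho)^2+\max_{a'}Q(j,a')\Big]-Q(i^*,a^*).\tag{1}$$
For fixed $\rho$, this is the relative value iteration operator of an ordinary MDP, in which $\pi$ has average reward
$$\Psi_\pi(\rho)=\phi(\pi)-\theta(\rho-\rho(\pi))^2\tag{2}$$
(Xia, 2016). Hence $Q=F(Q,\rho)$ has a unique solution $Q_\rho$, and $Q_\rho(i^*,a^*)=V(\rho):=\max_\pi\Psi_\pi(\rho)$ (Abounadi et al., 2001). By irreducibility, the greedy policies of $Q_\rho$ are exactly those that attain this maximum.

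The variance-penalized Bellman equation requires in addition that $\rho$ be the mean reward of a greedy policy $\mu(\rho)$ of $Q_\rho$. The associated slow ODE is
$$\dot\rho=\rho_{\mu(\rho)}-\rho,\tag{3}$$
whose right side equals $V'(\rho)/(2\theta)$ wherever $V$ is differentiable.

**Definition 2.1:** An MDP is *split* if $\Psi_{\pi_+}(\rho^\circ)=\Psi_{\pi_-}(\rho^\circ)$ for some $\rho^\circ$ with $\rho_-<\rho^\circ<\rho_+$. The common value is denoted by $\phi^\circ$, and $Q^\circ=Q_{\rho^\circ}$. The unique frequency vector with mean reward $\rho^\circ$ is denoted by $\pi^\circ$.

**Proposition 2.2:** *Split MDPs form an open set. In a split MDP:*

*(i) $\pi^\circ$ is the unique global minimizer of $\phi$, and $\phi(\pi^\circ)=\phi^\circ=Q^\circ(i^*,a^*)$.*

*(ii) $Q^\circ(0,+)=Q^\circ(0,-)$, and the Bellman equation has exactly two solutions, at $\rho_-$ and $\rho_+$.*

*(iii) On both sides of $\rho^\circ$, the field in (3) points away from $\rho^\circ$, with nonzero one-sided limits.*

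**Proof:** The function $\Psi_{\pi_+}-\Psi_{\pi_-}$ is affine, with slope $2\theta(\rho_+-\rho_-)>0$. This gives openness. It also shows that $+$ is greedy above $\rho^\circ$, that $-$ is greedy below it, and that both are greedy at it. Parts (ii) and (iii) follow. Since $\Psi_\pi(\rho^\circ)$ is linear in $\pi$, it equals $\phi^\circ$ on the whole segment. Equation (2) then gives $\phi(\pi)=\phi^\circ+\theta(\rho(\pi)-\rho^\circ)^2$. □

## 3. Dynamic Programming

The algorithm of Gosavi (2014, Section 3), run without its stopping test, is as follows.

**Steps in Value Iteration:** Choose $(Q^1,\rho^1)$, and repeat for $k=1,2,\dots$

**Step 1.** Set $Q^{k+1}=(1-\alpha_k)Q^k+\alpha_kF(Q^k,\rho^k)$.

**Step 2.** Let $\mu^{k+1}$ be greedy for $Q^{k+1}$, with ties broken by any fixed rule.

**Step 3.** Set $\rho^{k+1}=(1-\beta_k)\rho^k+\beta_k\rho_{\mu^{k+1}}$.

Write $\kappa_k=\beta_k/\alpha_k$ and $t_k=\sum_{l<k}\alpha_l$.

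**Assumption 3.1** The step sizes satisfy $0<\alpha_k<1/2$ and $0<\beta_k<1$. The sequence $\alpha_k$ eventually decreases to zero, and
$$k\alpha_k\to\infty,\qquad \kappa_k\to0,\qquad \kappa_k/\kappa_{k+1}=1+o(\alpha_k).$$

This covers the schedule suggested by Gosavi (2014),
$$\alpha_k=\frac{\log(k+1)}{k+1},\qquad\beta_k=\frac{c}{c'+k}\qquad(0<c<c'+1).\tag{4}$$
It also covers $\alpha_k=\alpha_1k^{-\mathsf a}$, $\beta_k=\beta_1k^{-\mathsf b}$ for $0<\mathsf a<\mathsf b\le1$, with $0<\alpha_1<1/2$ and $0<\beta_1<1$.

**Definition 3.2:** A run on a split MDP is *trapped* if
$$(Q^k,\rho^k)=(Q^\circ,\rho^\circ)+O(\kappa_k)\qquad\text{and}\qquad\frac1n\sum_{k=1}^n\pi_{\mu^{k+1}}\to\pi^\circ .$$

In a trapped run the iterates converge, but their limit does not solve the Bellman equation. The greedy policy changes infinitely often. The estimated score $Q^k(i^*,a^*)$ tends to the least score of any randomized policy, which lies strictly below the scores of both deterministic policies.

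**Theorem 3.3:** *For every $\theta>0$ there is a nonempty open set $\mathcal U$ of split MDPs with the following property. For every MDP in $\mathcal U$ and all step sizes satisfying Assumption 3.1, value iteration is trapped from a nonempty open set of starting points $(Q^1,\rho^1)$.*

The proof is in Appendix B. It studies the rescaled iterates
$$X^k=(q^k,y^k)=(Q^k-Q^\circ,\ \rho^k-\rho^\circ)/\kappa_k .$$
Put $d(q)=q(0,+)-q(0,-)$. On the clock $t_k$, these iterates follow the system
$$\begin{aligned}\dot q(i,a)&=\sum_jp(i,a,j)\max_{a'}q(j,a')-q(i^*,a^*)-q(i,a)+2\theta(\bar r(i,a)-\rho^\circ)y,\\ \dot y&=\rho_\pm-\rho^\circ\quad\text{when }\pm d(q)>0,\end{aligned}\tag{5}$$
where any $\dot y\in[\rho_--\rho^\circ,\rho_+-\rho^\circ]$ is allowed when $d(q)=0$. The ratio $\kappa_k$ does not appear in (5). A stable periodic orbit of (5) therefore survives however small that ratio becomes.

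Theorem 3.3 shows that the convergence assertion of Gosavi (2014, Theorem 3.3) cannot be rescued by weakening it to local optimality from almost every starting point. The argument in Lemma B.4 of that paper treats the mean reward of the greedy policy as independent of $\rho$. In a split MDP it jumps at $\rho^\circ$.

## 4. Reinforcement Learning

Noise might be expected to dislodge the iterates. The following synchronous simulation-based algorithm has noise on both time scales.

**Step 1.** Independently for every pair $(i,a)$, draw a fresh state $j$ from $p(i,a,\cdot)$. Update $Q^k$ as before, with the sum in (1) replaced by the bracket evaluated at that $j$.

**Step 2.** Let $\mu^{k+1}$ be greedy for $Q^{k+1}$.

**Step 3.** Draw one fresh transition from the stationary regime of $\mu^{k+1}$, with reward $\psi^{k+1}$. Set $\rho^{k+1}=(1-\beta_k)\rho^k+\beta_k\psi^{k+1}$.

**Theorem 4.1:** *Suppose that Assumption 3.1 holds and that $\alpha_k^3\log k=o(\beta_k^2)$, as is true of (4). For every MDP in $\mathcal U$ there is a nonempty open set of starting points from which the simulation-based algorithm is trapped with positive probability.*

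The exponent in this condition is sharp. Let $\mathcal M^\circ\in\mathcal U$ be the MDP of Section 5.

**Theorem 4.2:** *Run the simulation-based algorithm on $\mathcal M^\circ$ with $\alpha_k=\alpha_1k^{-\mathsf a}$ and $\beta_k=\beta_1k^{-\mathsf b}$, where $1/2<\mathsf a<\mathsf b\le1$, $0<\alpha_1<1/2$ and $0<\beta_1<1$.*

*(i) If $\mathsf b<3\mathsf a/2$, it is trapped with positive probability from a nonempty open set of starting points.*

*(ii) If $\mathsf b\ge3\mathsf a/2$, then from every starting point, almost surely, $\mu^k$ is eventually equal to one policy $\mu$ and $\rho^k\to\rho_\mu$.*

Part (i) is a case of Theorem 4.1, which is proved in Appendix B. Part (ii) is proved in Appendix C. Note that for $\mathsf a>2/3$, every admissible $\mathsf b$ falls under (i).

The threshold occurs where the amplitude $\beta_k/\alpha_k$ of the oscillation matches the fluctuation $\sqrt{\alpha_k}$ of the Q-factors. The same two quantities govern mean-square error bounds near a stable equilibrium (Lamouri et al., 2026). Here their balance decides which limits are possible.

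## 5. A Six-State MDP

### 5.1 A Relay System

Consider a system that switches according to the sign of a linear function $d$ of its state, with $\dot d$ continuous. A periodic solution will be called a *stable cycle* if:

- $d$ vanishes exactly twice per period, each time with $\dot d\ne0$; and
- the derivative of the return map to $\{d=0\}$ has spectral radius less than one.

Return maps of relay systems are classical (Åström, 1995; di Bernardo et al., 2001). The following lemma supplies a stable cycle in a system whose static feedback is positive.

**Lemma 5.1:** *There are $\eta\in(0,1/2)$, which may be taken arbitrarily small, and nonzero numbers $c_1,\dots,c_5$ with $\sum_jc_j>0$, such that the following system has a stable cycle:*
$$\dot x_j=-jx_j+u\quad(j=0,\dots,5),\qquad d=\sum_{j=1}^5c_j(x_0-x_j),\qquad u=\begin{cases}\eta,&d>0,\\ \eta-1,&d<0.\end{cases}\tag{6}$$

The proof is in Appendix A. Multiplying the $c_j$ by a positive constant, one may assume that $\sum_jc_j=30$. Replacing $x(t)$ by $5x(t/5)$ changes the decay rates from $j$ to $\lambda_j=j/5$. Both normalizations are used in the next subsection.

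### 5.2 Construction

Let $e_0,\dots,e_5$ be the unit vectors and $\nu=\frac1{30}(1,1,1,1,1,25)$. The action is omitted in states that have only one. The transition probabilities of $\mathcal M^\circ$ are
$$p(0,-,\cdot)=\nu,\qquad p(0,+,\cdot)=\nu+\frac1{10}\sum_{j=1}^4(e_j-e_5),$$
$$p(j,\cdot)=\nu+(1-\lambda_j)(e_j-e_5)\qquad(j=1,\dots,5).$$
All of them are at least $1/30$. Put
$$m_0=\sum_{j=1}^5c_j\lambda_j,\qquad m_j=10c_j\lambda_j(1-\lambda_j)\quad(j=1,\dots,5),$$
and prescribe the means $\bar r(0,-)=m$, $\bar r(0,+)=m+m_0$ and $\bar r(j)=m+m_j$.

State $0$ has stationary probability $1/30$ under both policies. For $1\le j\le4$, the stationary probability of $j$ is larger by $1/(300\lambda_j)$ under $+$ than under $-$. Since $m_5=0$,
$$\rho_+-\rho_-=\frac1{30}\Big(m_0+\sum_{j=1}^4\frac{m_j}{10\lambda_j}\Big)=\frac1{30}\sum_{j=1}^5c_j=1 .$$
Choose $m$ so that $\rho_+=\eta$ and $\rho_-=\eta-1$.

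Finally, choose a number $\phi^\circ$ so negative that $(\bar r(i,a)-\phi^\circ)/\theta-\bar r(i,a)^2>0$ for every pair. Let $r(i,a,j)$ be an affine function of $j$ with this variance and the prescribed mean. Then
$$\sum_jp(i,a,j)\big[r(i,a,j)-\theta(r(i,a,j)-\rho)^2\big]=\phi^\circ+2\theta\rho\,\bar r(i,a)-\theta\rho^2.\tag{7}$$
Thus $\mathcal M^\circ$ is split, with $\rho^\circ=0$ and $Q^\circ\equiv\phi^\circ$. Policy $-$ is optimal, with score $\phi^\circ+\theta(1-\eta)^2$, while $+$ scores $\phi^\circ+\theta\eta^2$. A trapped run selects the optimal policy in only a fraction $\eta$ of its iterations.

**Proposition 5.2:** *All MDPs in some open neighborhood $\mathcal U$ of $\mathcal M^\circ$ are split, and for each of them (5) has a stable cycle.*

**Proof:** Define the vector of differences $Y(q)=(w_0,\dots,w_4,d)$ by $w_0=q(0,-)-q(5)$ and $w_j=q(j)-q(5)$. In $\mathcal M^\circ$, state $0$ is entered with the same probability from every pair, so the maximum in (5) cancels from these differences:
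$$\dot w_0=-w_0,\qquad\dot w_j=-\lambda_jw_j+2\theta m_jy\ \ (1\le j\le4),\qquad\dot d=-d+\frac1{10}\sum_{j=1}^4w_j+2\theta m_0y.\tag{8}$$
The substitution
$$y=x_0,\qquad w_j=\frac{2\theta m_j}{\lambda_j}(x_0-x_j)\ \ (1\le j\le 4),\qquad d=2\theta\sum_{j=1}^5c_j(x_0-x_j)$$
is invertible because no $c_j$ vanishes. It carries the normalized system (6) into the equations for $(w_1,\dots,w_4,d,y)$.

The remaining coordinates are $w_0$ and $q(i^*,a^*)$. The derivative of the latter is $-q(i^*,a^*)$ plus a function of $(Y,y)$. Neither coordinate affects the switching. The cycle therefore extends to (5), and the return map gains two eigenvalues equal to $\exp(-\text{period})$.

On each side of $\{d=0\}$, system (5) is affine, with coefficients depending smoothly on $(p,r)$. Both crossings are transversal, so the return map depends smoothly on $(p,r)$. Its attracting fixed point persists by the implicit function theorem. □

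## 6. Conclusions

For variance-penalized value iteration, instability in the slow ODE does not rule out a limit point. The algorithm can robustly converge, in the time-averaged sense, to the worst policy. On $\mathcal M^\circ$, simulation noise removes this behavior exactly when $\mathsf b\ge3\mathsf a/2$. Several questions remain.

(1) The construction uses two sufficiently small parameters and gives no numerical lower bound on the size of the basin. Its relevance to typical applications is not established here.

(2) Theorem 4.2(ii) uses the linearity of (8). Whether $\mathsf b\ge3\mathsf a/2$ protects against repellers in every MDP is open.

(3) The single-trajectory algorithm with decaying exploration in Gosavi (2014, Section 4) has different dynamics and is not covered.

## Appendix A Proof of Lemma 5.1

A periodic solution is sought with period $T=\log2$ and a short negative phase of length $\tau=\eta T$. Its existence and stability are first reduced to conditions at $\tau=0$. These conditions are then verified near an explicit integer vector.

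Sums run over $j=1,\dots,5$ unless indicated. Put $q_j=2^{-j}$, write $c_j=(1-q_j)b_j$ with $b\in\mathbb R^5$, and define
$$\varepsilon=\sum c_j,\qquad W=\sum b_jq_j,\qquad P_l(z)=\sum\frac{j^lb_jq_j}{z-q_j},\qquad D(t)=\frac{\varepsilon t}T+\sum b_j(e^{-jt}-1).$$
Note that $D(0)=D(T)=0$.

**Lemma A.1:** *Suppose that $\varepsilon>0$, that $D>0$ on $(0,T)$, and that $D'(0)=-D'(T)=v>0$. Put*
$$\chi(z)=\big((z-1)P_1-\varepsilon/T\big)^2+P_2\big((z-1)W-(z-1)^2P_0-\varepsilon\big).\tag{A1}$$
*Then $v^{-2}\chi(z)\prod_{j=1}^5(z-q_j)$ is a monic quintic. If its roots lie in $|z|<1$, then for every sufficiently small $\tau$, system (6) has a stable cycle for some coefficient vector $b(\tau)$, and $b(\tau)\to b$ as $\tau\to0$.*

**Proof:** *Existence.* Apply the $T$-periodic input equal to $\eta-1$ on $(-\tau,0)$ and to $\eta$ on $(0,T-\tau)$. It has mean zero, so the linear equations in (6) have a periodic solution, with $x_j=O(\tau)$ for $j\ge1$. Since $\varepsilon\ne0$, the free constant in $x_0$ can be chosen so that $d(0)=0$. Integration gives
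$$d(t)=\varepsilon\eta t+\sum b_j\frac{1-e^{-j\tau}}j(e^{-jt}-1),\qquad0\le t\le T-\tau.\tag{A2}$$

By Taylor expansion, the linear functional $b\mapsto\tau^{-2}d(T-\tau)$ tends to the nonzero functional
$$\Lambda(b)=\tfrac12\sum j(1+q_j)b_j-\varepsilon/T=-\tfrac12\big(D'(0)+D'(T)\big).$$
The hypothesis says that $\Lambda(b)=0$. Hence there is $b(\tau)\to b$ for which $d(T-\tau)=0$. This vector is used from now on.

By (A2), $d/\tau\to D$ in $C^1$, so $d>0$ on $(0,T-\tau)$ for small $\tau$. On $(-\tau,0)$,
$$\ddot d=(\eta-1)\sum jc_j-\sum j^2c_jx_j=2v+o(1).$$
There $d$ is strictly convex and vanishes at both ends, so it is negative. The periodic solution therefore solves (6). Its crossing speeds are
$$v_\uparrow=\dot d(0)=\varepsilon\eta-\sum b_j(1-e^{-j\tau}),\qquad v_\downarrow=-\dot d(T-\tau)=-\varepsilon\eta+\sum b_jq_j(e^{j\tau}-1),$$
and both equal $\tau v+o(\tau)$.

*Stability.* Set $c_0=-\varepsilon$ and $q_0=1$, so that $d=-c^{\mathsf T}x$. Let $\mathbf 1$ be the vector of ones and $E(t)=\operatorname{diag}(e^{-jt})_{j=0}^5$. At a crossing with speed $v'$, a perturbation $x$ lengthens the time spent with $u=\eta$ by $-c^{\mathsf T}x/v'$, to first order. The linearized map over one period is thus
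$$S=E(T-\tau)\,(I-\mathbf 1c^{\mathsf T}/v_\uparrow)\,E(\tau)\,(I-\mathbf 1c^{\mathsf T}/v_\downarrow).$$
Its eigenvalues are $1$ and the five eigenvalues of the return map.

Put $f(\tau)=\sum_{j=0}^5c_je^{-j\tau}$ and $R(s)=\sum_{j=0}^5c_jq_je^{-js}/(z-q_j)$. Consider the linear system in $(x,h_1,h_2)$
$$\begin{gathered}(zI-E(T))x-E(T)\mathbf 1h_1-E(T-\tau)\mathbf 1h_2=0,\\ c^{\mathsf T}x+v_\downarrow h_1=0,\qquad c^{\mathsf T}E(\tau)x+f(\tau)h_1+v_\uparrow h_2=0 .\end{gathered}$$
Its determinant can be computed by eliminating either $(h_1,h_2)$ or $x$. Equating the results gives
$$v_\uparrow v_\downarrow\det(zI-S)=\chi_\tau(z)\prod_{j=0}^5(z-q_j),$$
where
$$\chi_\tau=(v_\downarrow+R(0))(v_\uparrow+R(0))-R(-\tau)\big(R(\tau)+f(\tau)\big).$$

Now $f(\tau)=2v\tau+o(\tau)$, and
$$v_\uparrow+v_\downarrow-f(\tau)=\sum b_jq_j(e^{j\tau}+e^{-j\tau}-2)$$
holds exactly. Consequently
$$\tau^{-2}\chi_\tau\to(v+R'(0))^2+R(0)\Big(\sum j^2b_jq_j-R''(0)\Big).$$
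The identity $(1-q_j)/(z-q_j)=1-(z-1)/(z-q_j)$ gives
$$R(0)=W-(z-1)P_0-\frac{\varepsilon}{z-1},\quad v+R'(0)=(z-1)P_1-\frac\varepsilon T,\quad\sum j^2b_jq_j-R''(0)=(z-1)P_2 .$$
So the limit is $\chi$. The monic quintics $\det(zI-S)/(z-1)$ therefore converge to the stated function outside a finite set. Their coefficients and roots then converge as well. □

**Proof of Lemma 5.1:** Start with
$$b^\circ=(-12,\ 57,\ -97,\ 72,\ -20).$$
For this vector, $\varepsilon=W=\Lambda=0$ and $D'(0)=-D'(T)=1$. With $s=e^{-t}$,
$$D=s(1-s)(2s-1)(10s^2-21s+12),$$
which is positive for $1/2<s<1$. Equation (A1) becomes $\chi=(z-1)^2(P_1^2-P_0P_2)$. Using $8b_j^\circ q_j=(-48,114,-97,36,-5)$, one finds
$$(P_1^2-P_0P_2)\prod_{j=1}^5(z-q_j)=z^3-\frac{991}{1024}z^2-\frac{307}{16384}z-\frac1{32768}.\tag{A3}$$
The absolute values of the last three coefficients sum to $32327/32768<1$. All roots of (A3) therefore lie in $|z|<1$. Also,
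$$(P_0,P_1,P_2)(1)=\frac{(-2932,\ 437,\ -47)}{1085},\qquad(P_1^2-P_0P_2)(1)=\frac{49}{1085}.$$

It remains to move the double root at $1$ into the unit disk. The functionals $\varepsilon,W,\Lambda$ are linearly independent, because the vectors $(1)_j$, $(q_j)_j$ and $(j(1+q_j))_j$ are. For small $\delta>0$, choose $b=b^\circ+O(\delta)$ with
$$\varepsilon=\delta^2,\qquad W=-\delta,\qquad\Lambda=0.$$
The hypotheses on $D$ in Lemma A.1 hold by $C^1$ continuity, and no $c_j$ vanishes. Three roots of the quintic stay near those of (A3). Locally uniformly in $\omega$,
$$\delta^{-2}\chi(1+\delta\omega)\to(49\omega^2+47\omega+47)/1085 .$$
Both zeros $\omega_\pm$ of this quadratic have negative real part. By Hurwitz's theorem, the other two roots are $1+\delta\omega_\pm+o(\delta)$, and these lie in the unit disk for small $\delta$. Fix such a $\delta$ and apply Lemma A.1. □

## Appendix B Proofs of Theorems 3.3 and 4.1

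The rescaled iterates are first shown to stay near the cycle if they are near it at a late iteration. This part follows the attractor arguments of Benaïm et al. (2005) and Faure and Roth (2010). The policy frequencies are then identified, and the trapping region is pulled back to iteration $1$. For value iteration, set $\psi^{k+1}=\rho_{\mu^{k+1}}$; all noise terms are then zero.

**Lemma B.1:** *There is a compact set $\mathcal K$ with nonempty interior such that, given $X^n\in\mathcal K$, the sequence $X^k$ is bounded with probability $1-O(1/n)$. For value iteration it is bounded whenever $n$ is sufficiently large.*

**Proof:** Near the cycle of Proposition 5.2, $\dot d$ is nonzero on $\{d=0\}$ and does not depend on the choice of $\dot y$. Nearby solutions of (5) therefore cross this hyperplane immediately. They are unique, and they approach the cycle uniformly. Hence there are a compact neighborhood $\mathcal K$ of the cycle, a compact set $\mathcal K'\subset\operatorname{int}\mathcal K$, and a time $L$ such that all solutions from $\mathcal K$ lie in $\mathcal K'$ at time $L$. Let $B$ be a ball containing these solutions on $[0,L]$ with a positive margin.

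Since $Q^\circ(0,+)=Q^\circ(0,-)$,
$$F(Q^\circ+\kappa q,\rho^\circ+\kappa y)-(Q^\circ+\kappa q)=\kappa\,\mathcal L(q,y)-\theta\kappa^2y^2\mathbf 1,$$
where $\mathcal L$ is the right side of the first line of (5). By Assumption 3.1, uniformly for $X^k\in B$,
$$X^{k+1}=X^k+\alpha_k\Big[\big(\mathcal L(X^k),\ \rho_{\mu^{k+1}}-\rho^\circ\big)+o(1)\Big]+\frac{\alpha_k}{\kappa_{k+1}}\Xi^{k+1}.\tag{B1}$$
Here $\Xi^{k+1}$ is a bounded martingale difference. It is set to zero once the iterates have left $B$.

For an index $l$, let $l'$ be the first index with $t_{l'}-t_l\ge L$. It is claimed that some $h>0$ has the following property for all large $l$. If $X^l\in\mathcal K$ and all partial sums of the noise in (B1) between $l$ and $l'$ have norm at most $h$, then the iterates stay in $B$ until $l'$, and $X^{l'}\in\mathcal K$.

Otherwise, take counterexamples with $l\to\infty$ and $h\to0$, and interpolate them linearly up to $l'$ or the exit from $B$. Up to vanishing errors they are uniformly Lipschitz, so a subsequence converges uniformly. Where the limit has $d\ne0$, the greedy policy is eventually given by the sign of $d$. Everywhere, the limiting $\dot y$ lies in $[\rho_--\rho^\circ,\rho_+-\rho^\circ]$. The limit thus solves (5), which contradicts the choice of $B$ or $\mathcal K'$.

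For value iteration, repeated use of the claim finishes the proof. For Theorem 4.1,
$$\sum_{k=l}^{l'-1}\frac{\alpha_k^2}{\kappa_{k+1}^2}\le(L+1)\sup_{k\ge l}\frac{\alpha_k}{\kappa_{k+1}^2}=o(1/\log l).$$
By the maximal Azuma–Hoeffding inequality, the noise condition fails at $l$ with probability $O(l^{-2})$. Sum over $l\ge n$. □

**Lemma B.2:** *Almost surely, a run in which $X^k$ is bounded is trapped.*

**Proof:** For such a run, $(y^{k+1}-y^k)/\alpha_k=\psi^{k+1}-\rho^\circ+o(1)$. Summation by parts bounds the sum of the left sides up to $n$ by $O(1/\alpha_n)=o(n)$. The terms $\psi^{k+1}-\rho_{\mu^{k+1}}$ are bounded martingale differences, so their averages vanish almost surely. Hence the averages of $\rho_{\mu^{k+1}}$ tend to $\rho^\circ$. The map $\pi\mapsto\rho(\pi)$ is affine and injective on $[\pi_-,\pi_+]$, which gives the result. □

**Proof of Theorems 3.3 and 4.1:** Fix a large $n$. By the two lemmas, there is a nonempty open set of values $(Q^n,\rho^n)$ from which the run is trapped, surely or with positive probability, respectively.

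In the simulation-based case, fix the sampled states in the first $n-1$ iterations, including both endpoints of each transition in Step 3. Any such choice has positive probability. It now suffices to show that, under one iteration, the preimage of a nonempty open set has nonempty interior.

Both $F(\cdot,\rho)$ and its sampled version are nonexpansive in the span seminorm and unchanged when a constant is added to $Q$. Since $\alpha_k/(1-\alpha_k)<1$, the right side of
$$Q=\frac{Q'-\alpha_kF(Q,\rho)}{1-\alpha_k}$$
is a contraction modulo constants. The equation itself then fixes the constant. It therefore has a unique solution $Q$, continuous in $(Q',\rho)$, and Step 1 is a homeomorphism $(Q,\rho)\mapsto(Q',\rho)$.

Since $\beta_k<1$, Steps 2 and 3 form a homeomorphism of the open dense set $\{(Q',\rho):d(Q')\ne0\}$ onto itself. The assertion follows. □

## Appendix C Proof of Theorem 4.2(ii)

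The difference of the two Q-factors in state $0$ is first written as a multiple of $\rho^k$ plus a weighted sum of independent samples. A doubling argument then shows that a small displacement of $\rho^k$ grows with high probability. The initial displacement is supplied by a change of measure whose density has bounded second moment.

Here $3\mathsf a/2\le\mathsf b\le1<2\mathsf a$. Put $\gamma=(2\mathsf a-\mathsf b)/4\in(0,\mathsf a/8]$ and $\vartheta_n=\kappa_n/\sqrt{\alpha_n}$. Then
$$\vartheta_n=O(1),\qquad n^{3\gamma}\sqrt{\alpha_n}=o(\vartheta_n).\tag{C1}$$

Write (8) as $\dot Y=A(Y-y\bar Y)$. The matrix $A$ is diagonalizable, its eigenvalues lie in $[-1,-1/5]$, and $I+\alpha_kA$ has nonnegative entries. The last coordinate of $\bar Y$ is $H=60\theta$. With $Y^k=Y(Q^k)$, Equation (7) gives
$$\begin{aligned}Y^{k+1}&=Y^k+\alpha_k\big[A(Y^k-\rho^k\bar Y)+Y(\xi^{k+1})+\zeta^{k+1}(Y^k,\rho^k)\big],\\ \rho^{k+1}&=\rho^k+\beta_k\big[\eta-1\{\mu^{k+1}=-\}-\rho^k+N^{k+1}\big].\end{aligned}\tag{C2}$$
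The noise terms are as follows.

- $\xi^{k+1}(i,a)$ is the sampled value of $r-\theta r^2-\phi^\circ$. These variables are independent, centered and bounded. They are nonconstant, since $r(i,a,\cdot)$ takes six values.
- $\zeta^{k+1}$ collects the sampling errors in $2\theta\rho r$ and $\max_{a'}Q(j,a')$. These random functions are i.i.d., centered, uniformly Lipschitz, and positively homogeneous of degree one.
- $N^{k+1}=\psi^{k+1}-\rho_{\mu^{k+1}}$ is a bounded martingale difference.

The sequence $\rho^k$ is bounded by a deterministic constant, since it is formed by convex combinations. For a vector sequence $Z$, define
$$\mathcal F_k[Z]=\sum_{l<k}\alpha_l\prod_{l<i<k}(I+\alpha_iA)\,Z^{l+1}.$$
Let $G_k$ be the last coordinate of $\mathcal F_{k+1}[Y(\xi)]$. The matrix products have norm $O(e^{-(t_k-t_l)/5})$. Splitting the sum at $k/2$ shows that
$$\sum_{l<k}\alpha_le^{-c(t_k-t_l)}l^{-h}=O(k^{-h})\qquad(c>0,\ h\ge0).\tag{C3}$$

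**Lemma C.1:** *There is a deterministic $C_0$ such that, almost surely, for all large $k$,*
$$\begin{gathered}|G_k|\le k^\gamma\sqrt{\alpha_k},\qquad\sup_{l\ge k}\Big|\sum_{i=k}^l\beta_iN^{i+1}\Big|\le\kappa_k,\\ |d(Q^{k+1})-H\rho^k-G_k|\le C_0\kappa_k+k^\gamma\sqrt{\alpha_k}\,|\rho^k|.\end{gathered}\tag{C4}$$

**Proof:** By the maximal Azuma–Hoeffding inequality, the bound on $N$ fails with probability at most $2\exp(-ck^{2\mathsf a-1})$, which is summable.

Put $\Delta^k=Y^k-\rho^k\bar Y$. Since $\rho^{k+1}-\rho^k=O(\alpha_k\kappa_k)$, (C2) and (C3) give
$$\Delta^k=\mathcal F_k[Y(\xi)]+\mathcal F_k[\zeta(Y,\rho)]+O(\kappa_k),$$
with a deterministic error bound. For martingale differences $Z$ and $s\ge2$, the Burkholder and Minkowski inequalities give
$$\|\mathcal F_k[Z]\|_{L^s}^2\le C_s\sum_{l<k}\alpha_l^2e^{-2(t_k-t_l)/5}\|Z^{l+1}\|_{L^s}^2 .$$
As $\kappa_k=O(\sqrt{\alpha_k})$, it follows that $\|\Delta^k\|_{L^s}\le C\sqrt{\alpha_k}\,(1+\max_{l<k}\|\Delta^l\|_{L^s})$. These norms are therefore bounded, and hence $O(\sqrt{\alpha_k})$.

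By homogeneity, $\zeta^{l+1}(Y^l,\rho^l)$ equals
$$\max(\rho^l,0)\,\zeta^{l+1}(\bar Y,1)+\max(-\rho^l,0)\,\zeta^{l+1}(-\bar Y,-1)$$
plus a martingale difference bounded by $C|\Delta^l|$. That remainder contributes $O(\alpha_k)$ to $\mathcal F_k$ in every $L^s$. In the two displayed terms, $\rho^l$ can be replaced by $\rho^k$ at a deterministic cost $O(\kappa_k)$, because $|\rho^k-\rho^l|\le C\kappa_l(t_k-t_l)$.

Finally, $G_k$ and $\mathcal F_k[\zeta(\pm\bar Y,\pm1)]$ are $O(\sqrt{\alpha_k})$ in every $L^s$. Markov's inequality with large $s$, the Borel–Cantelli lemma, and $k^\gamma\alpha_k=o(\kappa_k)$ yield (C4). □

**Lemma C.2:** $\mathsf P(\rho^k\to0)=0$.

**Proof:** Fix $k_0$. Let $\Omega$ be the event that $\rho^k\to0$ and that both (C4) and $|\rho^k|\le\eta$ hold for all $k\ge k_0$. It suffices to prove that $\mathsf P(\Omega)=0$.

A large constant $K$ is fixed first, and then $n\to\infty$. The constants $c,C$ do not depend on $K$ or $n$. Write $\vartheta=\vartheta_n$.

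*Step 1: confinement.* Put $s_n=\frac12n^{2\gamma}\sqrt{\alpha_n}$. On $\Omega$, one has $|\rho^k|\le s_n$ for all $k\ge n$. Indeed, suppose that $\rho^l>s_n$ for some $l\ge n$. As long as $\rho^k\ge s_n/2$, (C4) gives $\mu^{k+1}=+$. The drift $\eta-\rho^k$ is then nonnegative, and the accumulated noise is at most $\kappa_n<s_n/2$. So $\rho^k$ never falls below $s_n/2$, contradicting $\rho^k\to0$. The negative case is the same.

*Step 2: blocks.* Let $\Sigma$ solve $A\Sigma+\Sigma A^{\mathsf T}+\operatorname{Cov}Y(\xi)=0$, and let $\sigma^2$ be its last diagonal entry. It is positive because of the independent contribution of $\xi(0,+)$. The matrices $\alpha_k\Sigma$ satisfy the covariance recursion of $\mathcal F_k[Y(\xi)]$ up to errors $O(\alpha_k^3+\alpha_k/k)$. Hence (C3) gives
$$\operatorname{Var}G_k=\sigma^2\alpha_k+O(1/k).$$

Let $\Phi$ be the standard normal distribution function. Define $y^*$ and $z_k$ by
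$$\Phi(-Hy^*/\sigma)=\eta,\qquad z_k=\rho^k/\sqrt{\alpha_n}-y^* .$$
By Step 1, $|z_k|\le n^{2\gamma}$ on $\Omega$ for all $k\ge n$.

Put $\delta_0=\delta_1=K\sqrt\vartheta$ and $\delta_{j+1}=2\delta_j$ for $j\ge1$. Let $J$ be the first index with $\delta_{J+1}>n^{2\gamma}$. Starting at $n$, form consecutive blocks of iterations, numbered $0,\dots,J$, such that the sum of $\alpha_k$ over block $j$ lies in $[\ell_j,\ell_j+1]$, where
$$\ell_j=L(1+\delta_j)/\vartheta .$$
The large constant $L$ is chosen in Step 5, independently of $K$. The blocks contain $O(n^{2\gamma}/(\vartheta\alpha_n))=o(n\vartheta)$ iterations in total. Throughout them,
$$\alpha_k/\alpha_n=1+o(\vartheta),\qquad\beta_k/\sqrt{\alpha_n}=(1+o(1))\,\vartheta\alpha_k,\qquad\sqrt{\alpha_n}\,\ell_j=o(1).$$

*Step 3: change of measure.* Define $\mathsf P^+$ by weighting each sample for the pair $(0,+)$ in block $0$ by $1+h\xi(0,+)$, where
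$$h=H\delta_0\sqrt{\alpha_n}\,/\operatorname{Var}\xi(0,+).$$
The samples used for the Q-factors remain independent. The density $d\mathsf P^+/d\mathsf P$ has second moment at most $\exp(C\delta_0^2\ell_0)\le C_K$, uniformly in $n$.

The weighted samples have mean $H\delta_0\sqrt{\alpha_n}$. Therefore $\mathsf E^+G_k\ge0$ in every block, and in block $0$,
$$\mathsf E^+G_k\ge H\delta_0\sqrt{\alpha_n}\,\big(1-e^{-(t_k-t_n)}\big).$$
Under $\mathsf P^+$, the variable $G_k/\sqrt{\alpha_n}$ has variance $\sigma^2+o(\vartheta)$ and is a sum of independent terms of size $O(\sqrt{\alpha_n})$. By the Berry–Esseen theorem, its distribution function is within $C\sqrt{\alpha_n}$ of the normal one with the same mean and variance.

Set $B_0=-\delta_0/2$, and $B_j=\delta_j/2$ for $j\ge1$. For $k$ in block $j$, put
$$I_k=1\big\{G_k/\sqrt{\alpha_n}\le-H(y^*+B_j)+(C_0+1)\vartheta\big\}.$$
By (C1), (C4) and Step 1, on $\Omega$,
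$$z_k\ge B_j\quad\Longrightarrow\quad1\{\mu^{k+1}=-\}\le I_k.\tag{C5}$$
For large $K$ one has $(C_0+1)\vartheta\le H\delta_j/10$. Whenever $t_k-t_n\ge2$, it follows that
$$\mathsf E^+I_k\le\Phi\big(-H(y^*+\delta_j/4)/\sigma\big)+o(\vartheta)\le\eta-\frac{c\,\delta_j}{1+\delta_j}.\tag{C6}$$

*Step 4: fluctuations.* Let $k<l$ lie in one block, and put $t=t_l-t_k$. The centered contribution to $G_l/\sqrt{\alpha_n}$ from the samples that determine $G_k$ has variance at most $Ce^{-2t/5}$. Deleting it produces an indicator independent of $I_k$. By Chebyshev's inequality and the normal approximation, this indicator differs from $I_l$ with probability at most
$$Ce^{-2t/5}x^{-2}+C(x+\sqrt{\alpha_n})\qquad\text{for every }x>0.$$
Taking $x=e^{-2t/15}$ gives $|\operatorname{Cov}^+(I_k,I_l)|\le C(e^{-2t/15}+\sqrt{\alpha_n})$. The sum of
$$U_k=(\beta_k/\sqrt{\alpha_n})(I_k-\mathsf E^+I_k)$$
over block $j$ therefore has variance at most $C\vartheta^2(\ell_j+\sqrt{\alpha_n}\,\ell_j^2)\le C\vartheta^2\ell_j$.

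By (8) and the nonnegativity of $I+\alpha_kA$, each $G_k$ is nondecreasing in the independent variables $\xi^l(0,+)$, $\xi^l(1),\dots,\xi^l(4)$, $-\xi^l(0,-)$ and $-\xi^l(5)$. Hence the $U_k$ are associated (Esary et al., 1967). For centered, associated, square-integrable variables with partial sums $S_1,\dots,S_m$, Newman and Wright (1981, Theorem 2) prove that $\mathsf E(\max_iS_i)^2\le\operatorname{Var}S_m$.

Let $\mathcal B$ be the event that, in some block $j$, a partial sum of the $U_k$ from the start of the block exceeds $\delta_j/4$. Then
$$\mathsf P^+(\mathcal B)\le C\sum_j\frac{\vartheta(1+\delta_j)}{\delta_j^2}\le\frac CK .$$

*Step 5: doubling.* Work on $\Omega\setminus\mathcal B$, and let $l$ be the first index of block $j$. As long as the preceding values of $z$ in that block are at least $B_j$, (C2) and (C4)–(C6) give
$$z_k-z_l\ \ge\ \frac c2\,\vartheta(t_k-t_l)\frac{\delta_j}{1+\delta_j}-\frac{\delta_j}4-C\vartheta .$$
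The term $-\rho^k=o(\vartheta)$ in (C2) has been absorbed into the drift. The term $C\vartheta$ covers the noise $N$ and the first two time units of block $0$.

Take $L\ge3/c$, and then $K$ so large that $C\vartheta\le\delta_j/4$. By induction, a path that starts block $j$ at or above $B_j+\delta_j/2$ stays at or above $B_j$ and gains at least $\delta_j$ by the end of the block. If $z_n\ge0$, the path therefore reaches $\delta_1,\delta_2,\dots,\delta_{J+1}$ in turn. This contradicts $|z_k|\le n^{2\gamma}$. Hence
$$\mathsf P^+(\Omega,\ z_n\ge0)\le C/K .$$
Reversing the signs and exchanging $\eta$ with $1-\eta$ gives a measure $\mathsf P^-$ with $\mathsf P^-(\Omega,\ z_n<0)\le C/K$.

*Step 6: conclusion.* Let $\mathcal H_n$ be the history before iteration $n$, and put $\Omega_n=\{\mathsf P(\Omega\mid\mathcal H_n)>1/2\}$. By Lévy's zero–one law, $\mathsf P(\Omega_n\triangle\Omega)\to0$. The measures $\mathsf P^\pm$ agree with $\mathsf P$ on $\mathcal H_n$. The Cauchy–Schwarz inequality then gives
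$$\mathsf P(\Omega_n)=\mathsf P^+(\Omega_n,\ z_n\ge0)+\mathsf P^-(\Omega_n,\ z_n<0)\le\frac{2C}K+2\sqrt{C_K\,\mathsf P(\Omega_n\setminus\Omega)} .$$
Let $n\to\infty$ and then $K\to\infty$. □

**Proof of Theorem 4.2(ii):** By Lemma C.2, almost surely there is $s\in(0,\eta/2)$ such that $|\rho^k|>2s$ infinitely often. Suppose that $\rho^k>2s$ infinitely often; the other case is analogous.

By (C4), for large $k$ the greedy policy is $+$ whenever $\rho^k\ge s$. The drift in (C2) is then positive on $[s,2s]$, while the step sizes and the tail sums of the noise tend to zero. A late passage from above $2s$ to below $s$ is therefore impossible, and $\mu^k=+$ eventually. From then on,
$$\rho^{k+1}-\eta=(1-\beta_k)(\rho^k-\eta)+\beta_kN^{k+1}.$$
Since $\sum\beta_k=\infty$ and $\sum\beta_kN^{k+1}$ converges, $\rho^k\to\eta=\rho_+$. □
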